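\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\title{Identification of a completely monotone relaxation kernel, of the length and of the space varying coefficient of a viscoelastic string from one measurement in optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} We consider a linear viscoelastic string, fixed at one end and deformed at the other. Its relaxation kernel $N$, its length $L$ and a real coefficient $q\in L^2(0,L)$ are all unknown. We assume that $N$ is completely monotone and locally integrable, and we apply a single deformation which starts at $t=0$. We prove that the strain at the deformed end, recorded for a time $T>2L/\sqrt{N(0^+)}$, determines $L$, $q$ and the whole kernel. If $N(0^+)=\infty$, every $T>0$ is sufficient. The traction can replace the strain when the elastic energy is nonnegative. The bound on $T$ cannot be lowered, and it is the same bound that is needed when the kernel is known.

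\section{Introduction}

The displacement of a string whose stress depends on the past history of the strain is described, in the linear theory, by
\begin{equation}\label{eq:model}
w_t(x,t)=\int_0^t N(t-s)\bigl[w_{xx}(x,s)+q(x)w(x,s)\bigr]\dd s,\qquad x\in(0,L).
\end{equation}
Here $N$ is the \emph{relaxation kernel}, and $c=\sqrt{N(0^+)}$ is the speed of the wave fronts. The string is initially at rest and a deformation $f$ is imposed at one end:
\begin{equation}\label{eq:cond}
w(x,0)=0,\qquad w(0,t)=f(t),\qquad w(L,t)=0.
\end{equation}
At the same end we record either the \emph{strain} $y$ or the \emph{traction} $\sigma$:
\begin{equation}\label{eq:meas}
y(t)=w_x(0,t),\qquad \sigma(t)=-\int_0^tN(t-s)y(s)\dd s .
\end{equation}

Pandolfi~\cite{P} extended the Blagoveshchenski\u{\i} equation and the boundary control method to this system. He proved that a continuous coefficient $q$ can be reconstructed from the response operator $f\mapsto y$, provided that the kernel is \emph{known}, of class $C^3$ and positive at $0$. In practice the kernel has to be measured too, and the samples available for this purpose need not be homogeneous. So we ask whether the same data identify $N$ and $q$ together.

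The answer is positive for completely monotone kernels. Our main result, Theorem~\ref{thm:main}, is the following.
\begin{quote}
\emph{Among the strings with a locally integrable, completely monotone kernel and a real coefficient $q\in L^2$, the triple $(N,L,q)$ is determined by the strain produced by one input $f$ with $0\in\operatorname{supp}f$ and recorded for $t<T$, as soon as $T>2L/c$. The same holds for the traction, among those strings which have nonnegative elastic energy.}
\end{quote}
Neither $c$ nor $L$ is given in advance. The class of kernels contains the Maxwell kernel $e^{-at}$, the Prony sums with positive coefficients, and the kernels of fractional viscoelasticity, which are not differentiable at $0$ and may be unbounded there.

\begin{Remark}
\begin{itemize}
\item The time $2L/c$ is the return time of the first echo. It is needed even if $N$ is known. If instead $L$ and $c$ are known, the strain up to this time still fails to determine $N$ and $q$. An arbitrarily short piece of the echo removes all the ambiguity.
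\item When $N$ is unknown, the assumptions of~\cite{P} do not give uniqueness. For the strain it is not even sufficient that $(-1)^nN^{(n)}>0$ on $[0,T]$ for every $n$. These facts are proved in Theorem~\ref{thm:sharp}.
\item Theorem~\ref{thm:main} is a uniqueness theorem. It implies that data fitting converges under a priori bounds (Corollary~\ref{cor:fit}), but we obtain neither a rate nor a closed formula in terms of the finite time data.
\end{itemize}
\end{Remark}

Some words on earlier work. The result complementary to~\cite{P} is due to Avdonin, Ivanov and Wang~\cite{AIW}, who identify the kernel from the response operator when $q=0$. See also~\cite{AP}, where two measurements are used. Joint identifications are known when further space variables are available. Durdiev~\cite{Du} recovers a speed and a memory function in a layered half-space. In dimension at least two, and from whole families of experiments, the recent papers~\cite{CHS,GS} recover the speed and the Taylor coefficients at $t=0$ of a space dependent kernel. For fractional diffusion, which has no wave fronts, finitely many parameters of the kernel can be found in an unknown medium~\cite{CNYY,JK}. We know of no previous result which identifies both functions $N$ and $q$ from one scalar trace.

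We use several known ideas. The translation of finite time data into exponential closeness of Laplace transforms is used in~\cite{AIW}. The application of the Phragm\'en--Lindel\"of principle to a cross product of Weyl solutions comes from Bennewitz's proof~\cite{Be} of Simon's local Borg--Marchenko theorem~\cite{Si}. The role of complete Bernstein functions in viscoelastic waves is explained in~\cite{Ha}. The new difficulty is that the two Weyl functions are evaluated at \emph{different, unknown} spectral parameters. The cross product is then not entire, and it loses the symmetry on which Bennewitz's proof rests.

The paper is arranged in this way. Sect.~\ref{sec:prel} lists some instrumental facts, whose proofs are in the Appendix. Sect.~\ref{sec:cont} contains the central step: the record for $t<T$ determines the response for all times. In Sect.~\ref{sec:ident} we separate the kernel from the coefficient by a harmonic measure argument, and we prove optimality.

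\subsection{Assumptions and notation}

A \emph{string} is a triple $(N,L,q)$ with $0<L<\infty$ and $q\in L^2(0,L)$ real. We use the following conditions.
\begin{itemize}
\item[(CM)] $N$ is nonzero, locally integrable on $[0,\infty)$ and completely monotone. Equivalently,
\[
N(t)=\int_{[0,\infty)}e^{-st}\dd\mu(s),\qquad \mu\ge0,\quad 0<\int\frac{\dd\mu(s)}{1+s}<\infty .
\]
Then $c^2=\mu([0,\infty))\in(0,\infty]$, and we put $1/c=0$ if $c=\infty$.
\item[(S)] $N\in C^2([0,\infty))$ is real, $N(0)=c^2>0$, and $N''$ grows at most exponentially. The growth condition is no restriction on a bounded time interval. This class is used only for the comparison with~\cite{P}.
\item[(E)] The elastic energy is nonnegative:
\[
\mathcal E(v)=\int_0^L\bigl(|v'|^2-q|v|^2\bigr)\dd x\ge0\qquad\text{for all } v\in H^1(0,L)\text{ with } v(L)=0 .
\]
This is true, for example, if $q\le0$. It is needed only for the traction.
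\end{itemize}
The input is $f\in L^2(0,T)$, extended by zero. The condition $0\in\operatorname{supp}f$ means that $f$ does not vanish a.e.\ on any interval $(0,\delta)$.

\paragraph{Notations}
\begin{itemize}
\item A hat denotes the Laplace transform, and $\Sigma=\mathbb C\setminus(-\infty,0]$.
\item We set $\nu=0$ if the \emph{measurement} is the strain and $\nu=1$ if it is the traction.
\item The function $k(\la)=\sqrt{\la/\hat N(\la)}$ is taken positive for large positive $\la$. Without an argument, $k$ is an independent complex variable.
\item $\psi(x,k)$ is the solution of
\[
\psi''+q\psi=k^2\psi,\qquad \psi(L)=0,\quad\psi'(L)=-1 .
\]
The functions $a(k)=-\psi'(0,k)$ and $b(k)=\psi(0,k)$ are entire and even, and they are real when $k^2$ is real. The \emph{Weyl function} is $M=a/b$.
\item The \emph{transfer function} is
\[
H(\la)=\frac{M(k(\la))}{k(\la)^{2\nu}} .
\]
\item An index $j=1,2$ refers to the string $(N_j,L_j,q_j)$. The letter $C$ denotes constants which may change from line to line.
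\end{itemize}

\section{Preliminaries}\label{sec:prel}

The first lemma concerns the kernel and the second one the coefficient.

\begin{Lemma}\label{lem:k}
Assume (CM). Then $k(\la)$ is holomorphic and nonzero in $\Sigma$, $k(\bar\la)=\overline{k(\la)}$, and:
\begin{enumerate}
\item $\frac12\arg\la\le\arg k(\la)\le\arg\la$ if $\Im\la>0$.
\item For $r>0$, $k(r)$ increases to $\infty$, while $k(r)/r$ is nonincreasing and tends to $1/c$.
\item $\frac13k(|\la|)\le|k(\la)|\le3k(|\la|)$ if $|\arg\la|\le7\pi/8$. If $c<\infty$, then $k(\la)/\la\to1/c$ as $\la\to\infty$, uniformly in this sector.
\item $\Re k(\la)\ge k(\Re\la)\ge\Re\la/c$ if $\Re\la>0$.
\end{enumerate}
If instead (S) holds, then $k(\la)=\la/c+O(1)$ in a right half-plane.
\end{Lemma}

\begin{Lemma}\label{lem:M}
\begin{enumerate}
\item For $|k|\ge1$ we have $|\psi(x,k)|\le Ce^{(L-x)|\Re k|}/|k|$ and
\[
|a(k)-\cosh Lk|+|k\,b(k)-\sinh Lk|\le Ce^{L|\Re k|}/|k| .
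\]
\item There is $\kappa\ge1$ such that, for $\Re k\ge\kappa$,
\[
|b(k)|\ge\frac{e^{L\Re k}}{4|k|},\qquad |M(k)-k|\le C\bigl(|k|e^{-2L\Re k}+(\Re k)^{-1/2}\bigr).
\]
\item If $k^2\notin\mathbb R$, then $b(k)\ne0$ and $\Im M(k)$ has strictly the sign of $\Im k^2$. Under (E), $\Im\bigl(M(k)/k^2\bigr)$ has strictly the opposite sign.
\end{enumerate}
The constants $C$ and $\kappa$ depend only on bounds for $L$, $1/L$ and $\|q\|_{L^2}$.
\end{Lemma}

Assume (CM) or (S). By the lemmas there is $\omega\ge1$ such that
\begin{equation}\label{eq:omega}
\Re k(\la)\ge\kappa,\qquad |k(\la)|\le C|\la|,\qquad |H(\la)|\le C|\la|\qquad\text{for }\Re\la\ge\omega .
\end{equation}
The Laplace transform of~\eqref{eq:model} is $\hat w_{xx}+q\hat w=k(\la)^2\hat w$. So the solution of \eqref{eq:model}--\eqref{eq:cond} is given by
\[
\hat w(x,\la)=\hat f(\la)\,\frac{\psi(x,k(\la))}{b(k(\la))},\qquad\Re\la\ge\omega .
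\]
The quotient is bounded, and its $H^2(0,L)$ norm is $O(|\la|^2)$. Hence $e^{-\omega t}w$ is square integrable, and $w$ is an $H^2(0,L)$-valued distribution in $t$, supported in $t\ge0$. The solution is unique on every interval $t<T$. Indeed, the components of the difference of two solutions along the Dirichlet eigenfunctions of $\partial_x^2+q$ solve homogeneous scalar Volterra equations.

The measurements are given by
\begin{equation}\label{eq:transfer}
\hat y=-H\hat f\quad(\nu=0),\qquad\hat\sigma=\la H\hat f\quad(\nu=1).
\end{equation}
We say that two measurements \emph{agree for $t<T$} if they are equal as distributions on $(-\infty,T)$. If $f\in H^1(0,T)$ and $f(0)=0$, the measurements belong to $L^2(0,T)$ and this is ordinary equality a.e.

\begin{Lemma}\label{lem:data}
For two strings whose kernels satisfy (CM) or (S), the following statements are equivalent.
\begin{enumerate}
\item The measurements agree for $t<T$ for one input with $0\in\operatorname{supp}f$.
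\item The measurements agree for $t<T$ for every input.
\item In some right half-plane,
\begin{equation}\label{eq:close}
|H_1(\la)-H_2(\la)|\le C|\la|^3e^{-T\Re\la}.
\end{equation}
\end{enumerate}
\end{Lemma}

We also need two known results.
\begin{itemize}
\item \emph{The Phragm\'en--Lindel\"of principle.} Consider a closed sector of opening less than $\pi$, with a disc about the vertex removed. Let a function be subharmonic near this set, bounded above on its boundary, and at most $C|\la|$ inside. Then it is bounded above.
\item \emph{The local Borg--Marchenko theorem}~\cite[Theorem~1.2]{Si}. If $0<X<\min\{L_1,L_2\}$ and $M_1(k)-M_2(k)=O(e^{-2Xk})$ as $k\to+\infty$, then $q_1=q_2$ a.e.\ on $(0,X)$.
\end{itemize}

\section{Continuation of the response of system~(\ref{eq:model})}\label{sec:cont}

For clarity we first recall what happens when the kernel is known. The function $a_1(k)b_2(k)-b_1(k)a_2(k)$ is then entire, even and of exponential type. If the data agree for a sufficiently long time, it decays in the right half-plane. Being even, it decays in the left half-plane too, and so it is zero.

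When the kernels are different, the second string has to be evaluated at a point $\varphi(k)\neq k$, and $\varphi$ need not be odd. We shall see that the lack of symmetry of the cross product is a \emph{positive} multiple of the lack of symmetry of $\varphi$. This forces both to be exponentially small, which turns out to be enough.

Under (CM) the transfer function is meromorphic in $\Sigma$. Condition (E) is not used in this section.

\begin{Theorem}\label{thm:cont}
Let two strings satisfy (CM) and let $T>2L_1/c_1$. Suppose that their measurements agree for $t<T$ for one input with $0\in\operatorname{supp}f$. Then $H_1=H_2$ in $\Sigma$. In particular, the measurements agree for all times.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:data} we have~\eqref{eq:close}. We introduce
\[
E(k,p)=k\Bigl[(p/k)^{2\nu}a_1(k)b_2(p)-b_1(k)a_2(p)\Bigr],\qquad W(\la)=E\bigl(k_1(\la),k_2(\la)\bigr).
\]
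The function $E$ is odd in $k$ and even in $p$. The function $W$ is holomorphic in $\Sigma$, it is real on $(0,\infty)$, and
\[
W=k_1k_2^{2\nu}\,b_1(k_1)\,b_2(k_2)\,(H_1-H_2).
\]
So our goal is $W=0$. From~\eqref{eq:close} and Lemma~\ref{lem:M}(1),
\begin{equation}\label{eq:Wreal}
|W(\la)|\le C\la^4\exp\bigl(L_1k_1(\la)+L_2k_2(\la)-T\la\bigr)\qquad\text{for large }\la>0 .
\end{equation}

\medskip\noindent\emph{Step 1: the two speeds are equal.}
Let $\la\to\infty$ with $|\arg\la|\le3\pi/8$. By Lemma~\ref{lem:k}, $k_j(\la)\to\infty$ in the same sector. Lemma~\ref{lem:M}(2) gives
\begin{equation}\label{eq:Hasym}
H_j(\la)^{1-2\nu}=k_j(\la)+O\bigl(|k_j(\la)|^{-1/2}\bigr).
\end{equation}
The difference of the left hand sides for $j=1,2$ is exponentially small. For $\nu=1$ this follows from~\eqref{eq:close} because $1/H_j=O(|\la|)$. Hence
\begin{equation}\label{eq:d0}
d(\la):=k_2(\la)-k_1(\la)=O\bigl(|k_1(\la)|^{-1/2}+|k_2(\la)|^{-1/2}\bigr),\qquad|\arg\la|\le3\pi/8 .
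\end{equation}
Dividing by $\la>0$ and letting $\la\to\infty$, we get $c_1=c_2=:c$.

\medskip\noindent\emph{Step 2: the case $c=\infty$.}
Now $k_j(\la)=o(|\la|)$ for $|\arg\la|\le3\pi/4$. By Lemmas~\ref{lem:k}(3) and~\ref{lem:M}(1), for every $\delta>0$ we have $|W(\la)|\le C_\delta e^{\delta|\la|}$ in this sector, for $|\la|\ge1$.

Consider $W(\la)e^{(2-i)T\la/4}$ for $|\la|\ge1$. It is bounded on the ray $\arg\la=3\pi/4$, where the exponential decays. By~\eqref{eq:Wreal} it is also bounded on the ray $\arg\la=0$. So it is bounded between the two rays. Using $W(\bar\la)=\overline{W(\la)}$, we get $|W(\la)|\le Ce^{-T|\la|/4}$ for $\Re\la\ge1$. A bounded holomorphic function in a half-plane which decays exponentially on the boundary is zero, since its logarithmic integral diverges. Thus $W=0$.

From now on $c<\infty$.

\medskip\noindent\emph{Step 3: the change of spectral parameter.}
We need to control $d$ slightly beyond the imaginary axis. Write $\la=re^{i\theta}$. We have $d=O(r^{-1/2})$ for $\theta=3\pi/8$ by~\eqref{eq:d0}, and $d=O(r)$ for $|\theta|\le7\pi/8$. The function $\theta\log r=\frac12\Im(\log\la)^2$ is harmonic, so
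\[
\log|d(\la)|-\Bigl(\frac{3\theta}{\pi}-\frac{13}{8}\Bigr)\log r
\]
is subharmonic. It is bounded above on the boundary of the set $r\ge1$, $3\pi/8\le\theta\le7\pi/8$, and it is at most $C(1+\log r)$ inside. So it is bounded above. Together with~\eqref{eq:d0} and conjugation, this gives
\begin{equation}\label{eq:d1}
d(\la)=O(|\la|^{-1/16}),\qquad|\arg\la|\le25\pi/48 .
\end{equation}

Let $R$ be large, $|k|\ge R$ and $|\arg k|\le3\pi/4$. The disc $|\la-ck|\le c|k|/4$ lies in the sector $|\arg\la|<7\pi/8$, where $ck_1(\la)-\la=o(|\la|)$. By Rouch\'e's theorem the equation $k_1(\la)=k$ has exactly one solution $\Lambda(k)$ in this disc, and it is simple. Hence $\Lambda$ is holomorphic, it commutes with conjugation, and $\Lambda(k)/k\to c$ uniformly. We put
\[
\varphi(k)=k_2(\Lambda(k))=k+d(\Lambda(k)),\qquad \Pi=\{\Re k\ge0,\ |k|\ge R\}.
\]
Then $\varphi(\bar k)=\overline{\varphi(k)}$ and, by~\eqref{eq:d1},
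\begin{equation}\label{eq:phi}
\varphi(k)=O(|k|)\ \text{ for }|\arg k|\le3\pi/4,\qquad\varphi(k)-k\to0\ \text{ as }k\to\infty\text{ in }\Pi .
\end{equation}
We increase $R$ so that $R\ge4$ and $|\varphi(k)-k|\le1$ in $\Pi$. From now on we work with
\[
G(k)=W(\Lambda(k))=E(k,\varphi(k)),\qquad G(\bar k)=\overline{G(k)} .
\]

\medskip\noindent\emph{Step 4: the lengths are equal and $G$ decays.}
Lemma~\ref{lem:M}(1) gives, for $k\in\Pi$ and $|p-k|\le2$,
\begin{equation}\label{eq:Easym}
E(k,p)=\sinh(L_2p-L_1k)+O\bigl(e^{(L_1+L_2)\Re k}/|k|\bigr).
\end{equation}
Fix $\ell$ with $2L_1<\ell<cT$. The function $G(k)e^{(\ell-L_1-L_2)k}$ is of exponential type in $\Pi$ and bounded on $\partial\Pi$, by~\eqref{eq:Easym}. It is bounded on $[R,\infty)$ by~\eqref{eq:Wreal}, since $\Lambda(k)/k\to c$. The Phragm\'en--Lindel\"of principle in the two quadrants yields
\[
|G(k)|\le Ce^{(L_1+L_2-\ell)\Re k},\qquad k\in\Pi .
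\]
Fix $\Re k=\rho>0$ and let $\Im k\to\infty$. Using \eqref{eq:phi}, \eqref{eq:Easym} and $|\sinh z|\ge\sinh|\Re z|$, we find
\[
\sinh\bigl(|L_2-L_1|\rho\bigr)\le Ce^{(L_1+L_2-\ell)\rho}\qquad\text{for every }\rho>0 .
\]
If $L_1\ne L_2$, the limit $\rho\to\infty$ gives $\ell\le2\min\{L_1,L_2\}$, which is false. So $L_1=L_2=:L$. With $\eps=\ell-2L>0$ we have
\begin{equation}\label{eq:Gdecay}
|G(k)|\le Ce^{-\eps\Re k},\qquad k\in\Pi .
\end{equation}

\medskip\noindent\emph{Step 5: the two symmetry defects are proportional.}
We measure the failure of $\varphi$ to be odd by
\[
\eta(\tau)=\tfrac12\bigl[\varphi(i\tau)+\varphi(-i\tau)\bigr].
\]
This function is holomorphic and $O(|\tau|)$ for $|\tau|>R$, $|\arg\tau|<\pi/4$. It is real for real $\tau$.

Let $k=i\tau$ with $\tau>0$ large. Put $p_1=\varphi(k)$ and $p_0=-\varphi(-k)$. Both points are $k+o(1)$, and $p_1-p_0=2\eta(\tau)$. The parities of $E$ give
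\[
2\Re G(k)=G(k)+G(-k)=E(k,p_1)-E(k,p_0)=2\eta(\tau)\int_0^1\partial_pE\bigl(k,p_0+s(p_1-p_0)\bigr)\dd s .
\]
Cauchy's estimate applied to~\eqref{eq:Easym} shows that
\[
\partial_pE(k,p)=L\cosh L(p-k)+O(1/\tau)\qquad\text{for }|p-k|\le1 .
\]
So the integral tends to $L$. Therefore, for all large $\tau$,
\begin{equation}\label{eq:pos}
\eta(\tau)\Re G(i\tau)\ge\frac L2\,\eta(\tau)^2,\qquad|\Re G(i\tau)|\le2L\,|\eta(\tau)| .
\end{equation}

\medskip\noindent\emph{Step 6: the defects are exponentially small.}
We localize with a Gaussian, as in the FBI transform~\cite{Sj}. For large $\xi$ let
\[
I(\xi)=\int_{\xi/2}^{3\xi/2}\eta(\tau)\,G(i\tau)\,e^{-(\tau-\xi)^2/\xi}\dd\tau .
\]
Put $\delta=\min\{\eps/2,1/4\}$ and consider the rectangle
\[
\tau=\alpha-i\beta,\qquad\xi/2\le\alpha\le3\xi/2,\quad0\le\beta\le\delta\xi .
\]
In this rectangle $|\arg\tau|<\pi/4$, $i\tau\in\Pi$ and $\Re(i\tau)=\beta$. So the integrand is holomorphic. By~\eqref{eq:Gdecay}, its modulus is at most
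\[
C\xi\exp\Bigl(-\eps\beta+\frac{\beta^2-(\alpha-\xi)^2}{\xi}\Bigr)\le C\xi\exp\Bigl(-\frac{\eps\beta}{2}-\frac{(\alpha-\xi)^2}{\xi}\Bigr).
\]
We move the path to the other three sides of the rectangle and obtain
\[
|I(\xi)|\le C\xi^2\bigl(e^{-\xi/4}+e^{-\eps\delta\xi/2}\bigr).
\]
On the other hand, $\eta$ is real on the original path, and~\eqref{eq:pos} gives
\[
\Re I(\xi)\ge\frac{L}{2e}\int_\xi^{\xi+1}\eta(\tau)^2\dd\tau .
\]
So the last integral decays exponentially in $\xi$. The Schwarz inequality and the second inequality in~\eqref{eq:pos} now give $\gamma>0$ such that
\begin{equation}\label{eq:exp}
\int_R^\infty|\Re G(i\tau)|\,e^{\gamma\tau}\dd\tau<\infty .
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
We orient $\partial\Pi$ upwards and define
\[
g(t)=\frac1{2\pi i}\int_{\partial\Pi}\frac{G(k)}{k^2}\,e^{kt}\dd k,\qquad t\in\mathbb R .
\]
By~\eqref{eq:Gdecay} the path can be replaced by any line $\Re k=\rho>R$. Hence $g$ is the inverse Laplace transform of $G(k)/k^2$. Letting $\rho\to\infty$, we see that $g(t)=0$ for $t<\eps$.

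The semicircle in $\partial\Pi$ contributes an entire function of $t$. Thus
\[
g(t)+g(-t)=-\frac2\pi\int_R^\infty\frac{\Re G(i\tau)}{\tau^2}\cos(t\tau)\dd\tau+\text{an entire function of }t .
\]
By~\eqref{eq:exp} the right hand side is holomorphic in the strip $|\Im t|<\gamma$. The left hand side vanishes on $(-\eps,\eps)$, and so it vanishes on $\mathbb R$. Since $g(-t)=0$ for $t>0$, we get $g=0$ and then $G=0$. It follows that $W(\la)=0$ for large positive $\la$, hence in all of $\Sigma$.
\end{proof}

\section{Identification of $N(t)$, $L$ and $q(x)$}\label{sec:ident}

It remains to recover the two factors of the composite function $H$. The next result gives the inner factor explicitly. It is related to the fact, proved in~\cite{EI}, that each mode of a string with a completely monotone kernel has at most one pair of nonreal frequencies.

\begin{Proposition}\label{prop:harm}
Assume (CM), and also (E) if $\nu=1$. Let
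\[
D=\{\la:\ \Im\la>0,\ H(\la)\ne\infty,\ (-1)^\nu\Im H(\la)>0\}.
\]
The open set $D$ contains the open first quadrant. The function $2\arg k(\la)$ is the only bounded harmonic function in $D$ with boundary values
\[
0\ \text{ on }(0,\infty),\qquad\pi\ \text{ on }\partial D\setminus[0,\infty).
\]
This property and the normalization $H(\la)^{1-2\nu}/k(\la)\to1$ as $\la\to+\infty$ determine $k(\la)$, and hence $N$, from $H$.
\end{Proposition}

\begin{proof}
The function $\Theta=2\arg k(\la)$ is harmonic in the upper half-plane, and by Lemma~\ref{lem:k}(1)
\begin{equation}\label{eq:Theta}
\arg\la\le\Theta(\la)\le2\arg\la .
\end{equation}
Where $k(\la)^2$ is real, $H(\la)$ is real or infinite. So Lemma~\ref{lem:M}(3) shows that
\[
D=\{\Im\la>0,\ \Im k(\la)^2>0\}=\{\Im\la>0,\ \Theta(\la)<\pi\}.
\]
By~\eqref{eq:Theta}, this set contains the open first quadrant.

Let $\la\in D$ tend to a point $\la_0\in\partial D\setminus\{0\}$. If $\la_0>0$, then $\Theta\to0$ by~\eqref{eq:Theta}. If $\Im\la_0>0$, then $\Theta\to\pi$ by continuity. If $\la_0<0$, then $\Theta\to\pi$ because $\arg\la\le\Theta<\pi$ in $D$.

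Let $V$ be the difference of two bounded harmonic functions with these boundary values. The function
\[
B(\la)=\Re\bigl[(\la/i)^{1/2}+(\la/i)^{-1/2}\bigr]
\]
is positive and harmonic in the upper half-plane, and it tends to $+\infty$ at $0$ and at $\infty$. The maximum principle, applied in each component of $D$, gives $|V|\le\delta B$ for every $\delta>0$. So $V=0$.

The argument of $k(\la)$ in the first quadrant determines $k(\la)$ up to a positive factor. This factor is fixed by the normalization, which follows from Lemma~\ref{lem:M}(2) as in~\eqref{eq:Hasym}. Finally, $\hat N(\la)=\la/k(\la)^2$.
\end{proof}

We can now prove the main result. Note that the condition on $T$ involves only one of the two strings.

\begin{Theorem}\label{thm:main}
Let $(N_1,L_1,q_1)$ and $(N_2,L_2,q_2)$ be strings which satisfy (CM), and let
\[
T>\frac{2L_1}{\sqrt{N_1(0^+)}}\qquad(\text{any }T>0\text{ if }N_1(0^+)=\infty).
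\]
Let $f\in L^2(0,T)$ with $0\in\operatorname{supp}f$. Suppose that one of the following holds:
\begin{itemize}
\item the strains produced by $f$ agree for $t<T$;
\item both strings satisfy (E), and the tractions produced by $f$ agree for $t<T$.
\end{itemize}
Then $N_1=N_2$ on $(0,\infty)$, $L_1=L_2$ and $q_1=q_2$ a.e.
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:cont} gives $H_1=H_2$. Proposition~\ref{prop:harm} then gives $k_1(\la)=k_2(\la)$ and $N_1=N_2$. Hence $M_1(k)=M_2(k)$ for large positive $k$, and the entire function $a_1b_2-b_1a_2$ is zero. By Lemma~\ref{lem:M}(1), $\sinh((L_2-L_1)k)\to0$ along the imaginary axis, so $L_1=L_2$. The local Borg--Marchenko theorem, applied for every $X<L_1$, gives $q_1=q_2$.
\end{proof}

\begin{Remark}
If the kernel is known, complete monotonicity is not needed. Let $N_1=N_2$ satisfy (S), and let the measurements agree for $t<T$ for one input with $0\in\operatorname{supp}f$. Since $k(\la)=\la/c+O(1)$, inequality~\eqref{eq:close} gives $M_1(k)-M_2(k)=O(k^5e^{-cTk})$ as $k\to+\infty$. The local Borg--Marchenko theorem shows that $q_1=q_2$ a.e.\ on $(0,\min\{L_1,L_2,cT/2\})$. Thus the uniqueness statement of~\cite{P} holds with one input, $N\in C^2$ and $q\in L^2$.
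\end{Remark}

Theorem~\ref{thm:main} justifies the identification by data fitting. For $A>1$, let $\mathcal K_A$ be the set of the strings which satisfy (CM), satisfy (E) if $\nu=1$, and obey the bounds
\[
1/A\le L\le A,\qquad\|q\|_{L^2}\le A,\qquad 1/A\le N(1)\le N(0^+)\le A .
\]

\begin{Corollary}\label{cor:fit}
Let $(N,L,q)\in\mathcal K_A$, $T>2L/c$ and $0\in\operatorname{supp}f$. Suppose that the measurements of the strings $(N_n,L_n,q_n)\in\mathcal K_A$ converge to that of $(N,L,q)$ as distributions on $(-\infty,T)$. Then $L_n\to L$ and $N_n\to N$ locally uniformly on $(0,\infty)$. After extension by zero, $q_n\to q$ weakly in $L^2(0,A)$.
\end{Corollary}

\begin{proof}
From any subsequence we can extract a further one such that $L_n\to L_*$, $q_n\to q_*$ weakly, and $\mu_n\to\mu_*$ vaguely on $[0,\infty)$. The masses of $\mu_n$ are bounded. Hence $N_n\to N_*$ locally uniformly on $(0,\infty)$, and $\hat N_n\to\hat N_*$ pointwise. The limit string belongs to $\mathcal K_A$. In particular (E) passes to the limit, because it is enough to test it on functions supported in $[0,L_*)$.

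We have $\Re k_n(\la)\ge\Re\la/\sqrt A$ and $\hat N_n(1)\ge(1-e^{-1})/A$. So, by Lemmas~\ref{lem:k} and~\ref{lem:M}, the bounds~\eqref{eq:omega} hold uniformly in $n$.

Fix $\la$ with $\Re\la\ge\omega$. The functions $\psi_n(\cdot,k_n(\la))$, extended by zero, are uniformly Lipschitz. The Arzel\`a--Ascoli theorem allows us to pass to the limit in the integral equation~\eqref{eq:volt} below and in its derivative at $x=0$. This gives $H_n(\la)\to H_*(\la)$.

By~\eqref{eq:transfer} and dominated convergence, the measurements converge as distributions to that of $(N_*,L_*,q_*)$. So this string has the same measurement as $(N,L,q)$ for $t<T$. By Theorem~\ref{thm:main} the two strings are equal.
\end{proof}

\subsection{Optimality of the assumptions}

\begin{Theorem}\label{thm:sharp}
The following statements hold for every input.
\begin{enumerate}
\item Let $(N,L,q)$ satisfy (CM) with $c<\infty$. Every longer string with the same kernel, whose coefficient equals $q$ on $(0,L)$, has the same strain and the same traction for $t<2L/c$.
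\item For every $L>0$, the two strings of length $L$ with
\begin{align*}
N_1(t)&=e^{-3t},& q_1(x)&=-\frac94,\\
N_2(t)&=\frac2\pi\int_0^\pi e^{-(5/2-2\cos\theta)t}\sin^2\theta\,(1-\cos\theta)\dd\theta,& q_2(x)&=-1-\frac{2}{(1+x)^2}
\end{align*}
satisfy (CM) and (E), have speed $c=1$, and have the same strain for $t<2L$.
\item For every $T>0$ there are two different strings which satisfy (S), have the same length and speed, satisfy $(-1)^nN_j^{(n)}>0$ on $[0,T]$ for all $n\ge0$, and have the same strain for all times.
\end{enumerate}
\end{Theorem}

In item~1, if $q\le0$ and $q$ is extended by zero, both strings satisfy (E). So the bound on $T$ in Theorem~\ref{thm:main} is optimal for both measurements.

\begin{proof}
Let $v$ solve $v''+qv=k^2v$ on $(0,L)$ with $v(0)=1$. The Wronskian of $v$ and $\psi$ is constant, so
\begin{equation}\label{eq:wr}
M(k)+v'(0)=v(L)/b(k).
\end{equation}

\emph{Item 1.} Let the index $2$ denote the longer string, and take $v=\psi_2(\cdot,k)/b_2(k)$. Then $v'(0)=-M_2(k)$, and $|v(L)|\le Ce^{-L\Re k}$ for large $\Re k$, by Lemma~\ref{lem:M}. So~\eqref{eq:wr} gives $M-M_2=O(|k|e^{-2L\Re k})$. By Lemma~\ref{lem:k}(4) this implies~\eqref{eq:close} with $T=2L/c$, and Lemma~\ref{lem:data} applies.

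\emph{Item 2.} Conditions (CM) and (E) and the equalities $N_j(0)=1$ are immediate. For $\Re\la>0$, let $u$ be the root of $u+1/u=\la+5/2$ with $|u|>1$. From the expansion
\[
\frac{\sin\theta}{u+1/u-2\cos\theta}=\sum_{n\ge1}u^{-n}\sin n\theta
\]
we get $\hat N_2(\la)=u^{-1}-\frac12u^{-2}$. Since $\la=(u-2)(u-\frac12)/u$, it follows that
\[
k_2(\la)^2=u(u-2)=(u-1)^2-1,\qquad k_1(\la)^2=\la(\la+3)=(\la+\tfrac32)^2-\tfrac94 .
\]
The equations $v_j''+q_jv_j=k_j(\la)^2v_j$ with $v_j(0)=1$ have the solutions
\[
v_1(x)=e^{-(\la+3/2)x},\qquad v_2(x)=\frac1u\Bigl(u-1+\frac1{1+x}\Bigr)e^{-(u-1)x}.
\]
The second one is the classical Jost solution for the potential $2/(1+x)^2$. We compute
\[
-v_2'(0)=u-1+\frac1u=\la+\frac32=-v_1'(0).
\]
Moreover $\Re(u-1)\ge\Re\la$, so that $|v_j(L)|\le Ce^{-L\Re\la}$. Now~\eqref{eq:wr} and Lemmas~\ref{lem:k}(4) and~\ref{lem:M}(2) give, for $\nu=0$ and $j=1,2$,
\[
H_j(\la)=\la+\tfrac32+O\bigl(|\la|e^{-2L\Re\la}\bigr)
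\]
in a right half-plane. Lemma~\ref{lem:data} completes the proof of this item.

\emph{Item 3.} Take any $L$ and $q_1$. For $\alpha>0$ and $\beta=1+\alpha$, put
\[
N_1(t)=e^{-t},\qquad N_2(t)=\frac{\beta e^{-\beta t}+\alpha e^{\alpha t}}{\alpha+\beta},\qquad q_2=q_1-\alpha\beta .
\]
Then $k_2(\la)^2=(\la+\beta)(\la-\alpha)=k_1(\la)^2-\alpha\beta$. So $k_2^2-q_2=k_1^2-q_1$, and the two strings have the same solution $w$. The inequalities $(-1)^nN_2^{(n)}>0$ hold on $[0,T]$ for every $n$ if $\beta/\alpha>e^{(\alpha+\beta)T}$. This is true for small $\alpha$.
\end{proof}

\section{Appendix: the proofs of the results of Sect.~\ref{sec:prel}}

\subparagraph*{The proof of Lemma~\ref{lem:k}}
The function $\hat N(\la)=\int(\la+s)^{-1}\dd\mu(s)$ is holomorphic in $\Sigma$. Let $\la=re^{i\theta}$ with $0\le\theta<\pi$. For $s\ge0$,
\[
-\theta\le\arg\frac1{\la+s}\le0,\qquad(r+s)\cos\frac\theta2\le|\la+s|\le r+s .
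\]
We multiply $1/(\la+s)$ by $e^{i\theta/2}$ and take the real part to get a lower bound. After integration we obtain
\[
-\theta\le\arg\hat N(\la)\le0,\qquad\hat N(r)\cos\frac\theta2\le|\hat N(\la)|\le\frac{\hat N(r)}{\cos(\theta/2)} .
\]
So $k(\la)=\exp\frac12\bigl(\log\la-\log\hat N(\la)\bigr)$, with principal logarithms, is holomorphic and nonzero in $\Sigma$. Item~1 follows, and so do the inequalities in item~3, since $\cos(7\pi/16)>1/9$.

The function $\hat N(r)$ decreases to $0$, while $r\hat N(r)=\int r(r+s)^{-1}\dd\mu(s)$ is nondecreasing and tends to $c^2$. This is item~2. If $c<\infty$, then for $|\arg\la|\le7\pi/8$
\[
|\la\hat N(\la)-c^2|\le9\int\frac{s}{|\la|+s}\dd\mu(s)\to0 .
\]
Together with item~1, this completes the proof of item~3.

The function $k$ is holomorphic in $\Sigma$, positive on $(0,\infty)$, maps the upper half-plane to itself, and satisfies $k(0^+)=0$. By~\cite[Theorem~6.2]{SSV}, such a function is a complete Bernstein function:
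\[
k(\la)=\beta\la+\int_{(0,\infty)}\Bigl(1-\frac{s}{\la+s}\Bigr)\dd m(s),\qquad\beta\ge0,\quad m\ge0 .
\]
Since $\Re(\la+s)^{-1}\le(\Re\la+s)^{-1}$ for $\Re\la>0$, we have $\Re k(\la)\ge k(\Re\la)$. The other inequality in item~4 follows from item~2.

Under (S), two integrations by parts give $\hat N(\la)=c^2/\la+O(|\la|^{-2})$ in a right half-plane. Hence $k(\la)=\la/c+O(1)$ there.\qed

\subparagraph*{The proof of Lemma~\ref{lem:M}}
The function $\psi$ solves
\begin{equation}\label{eq:volt}
\psi(x)=\frac{\sinh k(L-x)}{k}-\int_x^L\frac{\sinh k(s-x)}{k}\,q(s)\psi(s)\dd s .
\end{equation}
Gronwall's inequality gives the bound on $\psi$. From~\eqref{eq:volt} and its derivative we get
\[
a=\cosh Lk-\int_0^L\cosh(ks)\,q\psi\dd s,\qquad kb=\sinh Lk-\int_0^L\sinh(ks)\,q\psi\dd s .
\]
These formulas prove item~1 and the lower bound for $|b|$. Subtracting them, we have for $\Re k\ge1$
\[
|a-kb|\le e^{-L\Re k}+\frac{Ce^{L\Re k}}{|k|}\int_0^Le^{-2s\Re k}|q(s)|\dd s .
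\]
The integral is at most $\frac12\|q\|_{L^2}(\Re k)^{-1/2}$. Division by $|b|$ gives item~2.

We multiply the equation of $\psi$ by $\bar\psi$ and integrate by parts:
\[
a\bar b=\mathcal E(\psi)+k^2\|\psi\|_{L^2}^2 .
\]
If $k^2\notin\mathbb R$, this shows that $b\ne0$ and that
\[
|b|^2\Im M=\|\psi\|_{L^2}^2\Im k^2,\qquad|b|^2\Im\frac{M}{k^2}=-\mathcal E(\psi)\,\frac{\Im k^2}{|k|^4} .
\]
It remains to exclude $\mathcal E(\psi)=0$ under (E). In that case $\psi$ would minimize $\mathcal E$, so that $\psi''+q\psi=0$. This gives $k^2\psi=0$, which is impossible.\qed

\subparagraph*{The proof of Lemma~\ref{lem:data}}
We choose $\omega$ so that~\eqref{eq:omega} holds for both strings. Then
\[
h_j(t)=\frac1{2\pi i}\int_{\Re\la=\omega}\la^{-3}H_j(\la)e^{\la t}\dd\la
\]
is continuous, vanishes for $t\le0$, and is $O(e^{\omega t})$. By~\eqref{eq:transfer}, the measurement is $\pm\partial_t^{3+\nu}(h_j*f)$. All these convolutions vanish for $t<0$. So the measurements agree for $t<T$ if and only if $(h_1-h_2)*f=0$ on $(0,T)$.

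Titchmarsh's theorem~\cite{Ti} says that, if the convolution of two functions in $L^1(0,T)$ vanishes on $(0,T)$, then they vanish a.e.\ on intervals $(0,T_1)$ and $(0,T_2)$ respectively, with $T_1+T_2\ge T$. Hence statement~1 implies $h_1=h_2$ on $(0,T)$. Then, for $\Re\la\ge\omega+1$,
\[
|\la|^{-3}|H_1(\la)-H_2(\la)|=\Bigl|\int_T^\infty e^{-\la t}(h_1-h_2)\dd t\Bigr|\le Ce^{-T\Re\la},
\]
which is statement~3.

Assume statement~3. We move the line of integration to the right in the inversion integral of $\la^{-5}(H_1-H_2)$. This shows that the second primitive of $h_1-h_2$ vanishes for $t<T$, and statement~2 follows. Clearly statement~2 implies statement~1.\qed

\end{document}
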